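# Optimality conditions under inclusion constraints: when derivatives of the support function at the solution suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be a local maximizer of $f$ subject to $0\in F(x)$, where $F$ is a Lipschitz mapping between normed spaces that has closed convex values and satisfies an error bound. Amahroq, Gadhi and Riahi obtained a Fermat condition in reflexive spaces by assuming joint upper semicontinuity of the epi-gradients of the support function of $F$. We replace this assumption by one that is necessary and sufficient for the linearized directions to be tangent, and we determine when it can be omitted. Stated with upper epi-derivatives, the Fermat condition holds for all such problems with a given value $F(\bar x)$ if and only if $0$ is an interior point of $F(\bar x)$ or a vertex modulo a lineality space of finite codimension. We also give the exact criterion when the derivatives at $\bar x$ are upper semicontinuous in the multiplier. A finite-dimensional set without lines satisfies this second criterion at every point if and only if all its extreme points are vertices.

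*Key words and phrases:* Optimality conditions, inclusion constraint, support function, epi-derivative, vertex.

*2020 Mathematics Subject Classification.* Primary 49J53; Secondary 90C46, 52A20.

## 1. Introduction

A convex set is determined by its support function, so it is natural to study the problem

$$(P)\qquad \text{maximize } f(x)\quad\text{subject to } 0\in F(x),$$

with $F$ convex-valued, by differentiating the scalar functions $C_F(y^*,x):=\inf_{y\in F(x)}\langle y^*,y\rangle$. This approach goes back at least to Dien [4]. Amahroq, Gadhi and Riahi [1, Theorem 4.3] proved that, at a regular solution $\bar x$, the epi-derivative of $f$ is nonpositive on the resulting linearized cone. They assume that the spaces are reflexive and that the epi-gradients of $C_F$ are upper semicontinuous jointly in $(y^*,x)$. Their proof also uses the Lipschitz property of $F$, through their Lemma 4.2.

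Later results for infinitely many scalar constraints retain some uniformity in the index. It takes the form of uniform differentiability in Mordukhovich and Nghia [9], of continuity assumptions on the gradients in the semi-infinite programs of Mohammadi and Mordukhovich [7], and of equi-Gâteaux differentiability in Bachir and Blot [2]. The recent directional conditions of Mao and Ye [6] use limiting subgradients and coderivatives, which involve derivatives at neighboring points. Demyanov, Lemaréchal and Zowe [3] studied approximations of $F$ through derivatives of its support function. Polovinkin [10] gave sufficient conditions for the derivative of the support function to be the support function of the derivative, and an example in which they differ.

We ask for which sets $F(\bar x)$ uniformity is really needed. To our knowledge this has not been determined before. For Lipschitz $F$ and regular $\bar x$, in arbitrary normed spaces, we prove the following.

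- Semicontinuity has to be checked only along certain *free* sequences of multipliers, which depend on the set $F(\bar x)$ alone. The resulting condition characterizes the tangent directions, and the theorem of [1] is a special case (Theorem 4.1).
- The semicontinuity assumption can be dropped, for all problems with a given value $F(\bar x)$, exactly when $0$ is an interior point or a vertex of that set. We also determine exactly when semicontinuity in $y^*$ at the single point $\bar x$ suffices (Theorem 4.2). These characterizations concern the Fermat condition written with upper epi-derivatives.

Section 2 fixes the notation. Section 3 introduces free sequences and relates them to the geometry of $F(\bar x)$. Section 4 contains the optimality conditions, a multiplier rule without regularity when the range is finite-dimensional, and an application to mathematical programming.

## 2. Preliminaries

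Throughout, $X$ and $Y$ are real normed spaces, and $\mathbb B$, $\mathbb B^*$ are the closed unit balls of $Y$, $Y^*$. The mapping $F:X\rightrightarrows Y$ has nonempty closed convex values and is $\alpha$-Lipschitz near $\bar x$ for the Hausdorff distance $\operatorname{haus}$. The function $f:X\to\mathbb R\cup\{+\infty\}$ is finite at $\bar x$, and

$$0\in\Omega:=F(\bar x),\qquad S:=\{x:0\in F(x)\},\qquad d_F(x):=d(0,F(x)).$$

The following objects depend only on $\Omega$:

$$h(y^*):=-\inf_\Omega y^*,\qquad I:=\{y^*:h(y^*)=0\},\qquad L:=\{y:\langle y^*,y\rangle=0\ \ \forall y^*\in I\}.$$

The function $h$ is nonnegative, sublinear and weak* lower semicontinuous. The cone $I$ consists of the active multipliers. For $p\in Y$,

$$\langle y^*,p\rangle\ge -h(y^*)-\|y^*\|\,d(p,\Omega).\tag{2.1}$$

The function $C_F(\cdot,x)$ is superadditive, and the separation theorem gives

$$d_F(x)=\max_{y^*\in\mathbb B^*}C_F(y^*,x).\tag{2.2}$$

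The Lipschitz property means that, on a fixed neighborhood of $\bar x$, the function $C_F(y^*,\cdot)$ is $\alpha\|y^*\|$-Lipschitz if $y^*\in\operatorname{dom}h$ and equals $-\infty$ otherwise.

As in [1], $\bar x$ is *regular* if $d_F(x)\ge\lambda\, d(x,S)$ near $\bar x$ for some $\lambda>0$. The tangent cone is $k(S,\bar x):=\{v:d(\bar x+tv,S)=o(t)\text{ as }t\downarrow0\}$. The *upper epi-derivative* is

$$f^+_{\bar x}(v):=\sup_{\varepsilon>0}\ \limsup_{t\downarrow0}\ \inf_{\|w-v\|<\varepsilon}\frac{f(\bar x+tw)-f(\bar x)}t .$$

It equals the epi-derivative $f'_{\bar x}(v)$ when $f$ is epi-differentiable, and the upper Dini derivative when $f$ is Lipschitz. The epi-gradient $\partial_ef(\bar x)$ is the set of $x^*\in X^*$ with $x^*\le f'_{\bar x}$.

For $y^*\in\operatorname{dom}h$, let $C_F^+(y^*;v)$ be the upper Dini derivative of $C_F(y^*,\cdot)$ at $\bar x$ in the direction $v$. **The letter $M$ always denotes one of the two cones $I$ and $\operatorname{dom}h$.** Put

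$$H_F:=\{v:C_F^+(y^*;v)\le0\ \ \forall y^*\in I\},$$

$$H_F^M:=\Big\{v\in H_F:\limsup_{z^*\in M,\ \|z^*-y^*\|\to0}C_F^+(z^*;v)\le0\ \ \forall y^*\in I\Big\}.$$

Then $H_F^I=H_F$. Also $H_F^{\operatorname{dom}h}=H_F$ under the following condition, which involves derivatives at $\bar x$ only.

**(u)** For each $v$, the function $C_F^+(\cdot\,;v)$ is norm upper semicontinuous on $\operatorname{dom}h$.

The assumption made in [1] is the following.

**(U)** $X$ and $Y$ are reflexive, and the functions $C_F(y^*,\cdot)$, $y^*\in\operatorname{dom}h$, are epi-differentiable on a neighborhood of $\bar x$. If $x_n^*\in\partial_eC_F(y_n^*,\cdot)(x_n)$, $x_n\to\bar x$, and $(x_n^*,y_n^*)\to(x^*,y^*)$ weakly, then $x^*\in\partial_eC_F(y^*,\cdot)(\bar x)$.

The conclusion of [1, Theorem 4.3], for epi-differentiable $f$, is that $f'_{\bar x}\le0$ on the cone

$$D_F:=\{v:\langle x^*,v\rangle\le0\ \ \forall y^*\in I,\ \forall x^*\in\partial_eC_F(y^*,\cdot)(\bar x)\}\supset H_F .$$

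**Definition 2.1.** Let $\operatorname{lin}\Omega:=\{e:\Omega+\mathbb Re\subset\Omega\}$. A point $p\in\Omega$ is a *vertex* if $(\operatorname{lin}\Omega)^\perp$ is finite-dimensional and is spanned by

$$I_p:=\{y^*:\langle y^*,y-p\rangle\ge0\ \ \forall y\in\Omega\}.$$

For a finite-dimensional set without lines this is the usual notion: the normal cone at $p$ has interior points.

## 3. The support function along sequences of multipliers

**Definition 3.1.** A sequence $(y_n^*,t_n)$ is *critical* if $\|y_n^*\|=1$, $0<t_n\to0$ and $h(y_n^*)=O(t_n)$.

A critical sequence is *$M$-dominated* if $y_n^*$ converges in norm to some $y^*$ and, for every $\varepsilon>0$, there is $z^*\in M$ such that $\|z^*-y^*\|<\varepsilon$ and

$$h(z^*-y_n^*)\le h(z^*)+\varepsilon t_n\quad\text{for infinitely many }n.$$

A critical sequence is *$M$-free* if none of its subsequences is $M$-dominated.

By lower semicontinuity of $h$, every weak* cluster point of the multipliers of a critical sequence lies in $I$.

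**Proposition 3.2.** *Let $v\in H_F^M$. Then $d_F(\bar x+tv)=o(t)$ as $t\downarrow0$ if and only if*

$$\liminf_{n\to\infty}\ t_n^{-1}C_F(y_n^*,\bar x+t_nv)\le0\tag{3.1}$$

*for every $M$-free sequence $(y_n^*,t_n)$.*

*Proof.* Necessity follows from (2.2).

For sufficiency, we first show that every $M$-dominated sequence satisfies (3.1). Take $\varepsilon$ and $z^*$ as in the definition and put $x_n=\bar x+t_nv$. For infinitely many $n$, superadditivity and the Lipschitz property give

$$\begin{aligned}C_F(y_n^*,x_n)&\le C_F(z^*,x_n)-C_F(z^*-y_n^*,x_n)\\&\le C_F(z^*,x_n)+h(z^*-y_n^*)+\alpha\varepsilon t_n\|v\|\\&\le C_F(z^*,x_n)-C_F(z^*,\bar x)+\varepsilon t_n(1+\alpha\|v\|).\end{aligned}$$

The lower limit in (3.1) is therefore at most $C_F^+(z^*;v)+\varepsilon(1+\alpha\|v\|)$. Letting $\varepsilon\downarrow0$ and using $v\in H_F^M$ gives (3.1). Hence, under the hypothesis, (3.1) holds for all critical sequences.

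Suppose now that $d_F(\bar x+t_nv)>\delta t_n$ with $\delta>0$ and $t_n\downarrow0$. By (2.2) there are unit vectors $y_n^*$ with $C_F(y_n^*,\bar x+t_nv)>\delta t_n$. Then $h(y_n^*)\le\alpha t_n\|v\|$ for large $n$. This gives a critical sequence violating (3.1), a contradiction. □

Along a free sequence, in contrast, one can cut the origin out of $\Omega$ in a way that no fixed multiplier in $M$ detects.

**Proposition 3.3.** *Let $(y_n^*,t_n)$ be $M$-free. After passing to a subsequence, there are $\beta,\eta>0$ and nonempty closed convex sets $\Omega_n$ such that*

$$\operatorname{haus}(\Omega_n,\Omega)\le\beta t_n,\qquad \inf_{\Omega_n}y_n^*\ge\eta t_n,$$

*and, for each $z^*\in M$, $\inf_{\Omega_n}z^*\le\inf_\Omega z^*$ for all large $n$.*

*Proof.* Let $h(y_n^*)\le\kappa t_n$. We may assume that $(y_n^*)$ is either uniformly separated or norm convergent. In both cases there is $\eta\in(0,1)$ such that, for each $z^*\in M$ and all large $n$,

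$$\|z^*-y_n^*\|\le\eta\ \Longrightarrow\ h(z^*-y_n^*)\ge h(z^*)+\eta t_n.\tag{3.2}$$

In the first case the premise holds for at most one $n$ if $\eta$ is small. In the second case, (3.2) follows because the sequence is not dominated.

Put $\beta=3(\kappa+\eta)/\eta$ and

$$\Omega_n:=\{y\in\operatorname{cl}(\Omega+\beta t_n\mathbb B):\langle y_n^*,y\rangle\ge\eta t_n\}.$$

Choose $a_n\in\mathbb B$ with $\langle y_n^*,a_n\rangle\ge1/2$. Since $\beta/2-\kappa>\eta$, every point of $\Omega+\beta t_na_n$ satisfies the inequality defining $\Omega_n$ strictly. This proves the Hausdorff estimate, and also Slater's condition.

Fix $z^*\in M$. We may assume $\|z^*\|=1$. By Lagrange duality,

$$\inf_{\Omega_n}z^*=\sup_{\lambda\ge0}\big\{\lambda\eta t_n-h(z^*-\lambda y_n^*)-\beta t_n\|z^*-\lambda y_n^*\|\big\}.$$

It remains to show that, for large $n$ and all $\lambda\ge0$,

$$h(z^*-\lambda y_n^*)-h(z^*)+\beta t_n\|z^*-\lambda y_n^*\|\ge\lambda\eta t_n.\tag{3.3}$$

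Sublinearity gives $h(z^*-\lambda y_n^*)-h(z^*)\ge-\lambda\kappa t_n$. Thus (3.3) holds if $\|z^*-\lambda y_n^*\|\ge\lambda\eta/3$.

Otherwise $\lambda>0$ and $\|z^*/\lambda-y_n^*\|<\eta/3$, so $|1/\lambda-1|<\eta/3$. With $\lambda_1:=(1+\eta/3)^{-1}$ we get $\lambda>\lambda_1$ and $\|z^*/\lambda_1-y_n^*\|<\eta$. Apply (3.2) to the fixed element $z^*/\lambda_1$. For $n$ beyond a threshold independent of $\lambda$, it yields

$$h(z^*-\lambda_1y_n^*)-h(z^*)\ge\lambda_1\eta t_n .$$

Difference quotients of a convex function increase, so the same inequality holds with $\lambda$ in place of $\lambda_1$. This proves (3.3). □

We now look for the sets that have no free sequences. The next result is akin to the passage from pointwise convergence to epi-convergence for convex functions whose limit has a domain with interior points [12, Theorem 7.17].

**Proposition 3.4.** *If $0$ is the sum of a convex combination of vertices of $\Omega$ and a recession direction of $\Omega$ (possibly zero), then there is no $(\operatorname{dom}h)$-free sequence. If $0$ is itself a vertex, there is no $I$-free sequence.*

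*Proof.* Write $0=\sum\lambda_ip_i+r$ with all $\lambda_i>0$. The multipliers of a critical sequence lie in the finite-dimensional space $E=(\operatorname{lin}\Omega)^\perp$, so we may assume $y_n^*\to y^*\in I$. The numbers $\langle y^*,p_i\rangle$ and $\langle y^*,r\rangle$ are nonnegative, hence all zero. Thus $y^*\in I_{p_i}$ for each $i$.

Since $\langle y_n^*,r\rangle\ge0$, some $p=p_i$ satisfies $\langle y_n^*,p\rangle\le0$ for infinitely many $n$. Let $b^*$ be interior to $I_p$ relative to $E$, and put $z^*=y^*+\delta b^*\in I_p$ with $\delta>0$ arbitrarily small. For large $n$ we also have $z^*-y_n^*\in I_p$. As $h=-\langle\cdot,p\rangle$ on $I_p$,

$$h(z^*-y_n^*)-h(z^*)=\langle y_n^*,p\rangle\le0$$

for infinitely many $n$. If $0$ is a vertex, we take $p=0$, and then $z^*\in I$. □

**Lemma 3.5.** *Suppose that $I\ne\{0\}$ and $L\not\subset\Omega$. Then there are an $I$-free sequence $(y_n^*,t_n)$ and points $p_n\in L$ with*

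$$d(p_n,\Omega)\le t_n=\langle y_n^*,p_n\rangle .$$

*If $0$ is an extreme point of $\Omega$, one can also arrange that $h(y_n^*)\le t_n$ and $p_n\to0$.*

*Proof.* Take $e\in L\setminus\Omega$.

Suppose first that $\pm\rho e\in\Omega$ for some $\rho>0$. Separate $e$ from $\Omega$ to get $b^*\in\operatorname{dom}h$ with $\langle b^*,e\rangle<0$, and take $y_0^*\in I\setminus\{0\}$. Let $y_n^*$ be the normalization of $y_0^*+b^*/n$, and put $p_n=-\rho e$ and $t_n=\langle y_n^*,p_n\rangle$. Then $0<t_n\to0$ and $h(y_n^*)\le t_nh(b^*)/\langle b^*,-\rho e\rangle$.

Suppose next that there is no such $\rho$, as is the case when $0$ is extreme. Choose $p_n=\pm e/n$ so that $d(p_n,\Omega)\le d(-p_n,\Omega)$. The latter distance is positive, so by separation there is a unit vector $y_n^*$ with

$$d(-p_n,\Omega)=\langle y_n^*,p_n\rangle-h(y_n^*).$$

The number $t_n:=\langle y_n^*,p_n\rangle\le\|p_n\|$ is positive and bounds both $h(y_n^*)$ and $d(p_n,\Omega)$.

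In both cases the sequence is critical. For $z^*\in I$, inequality (2.1) at $p_n$ gives $h(z^*-y_n^*)\ge t_n(1-\|z^*-y_n^*\|)$. Taking $\varepsilon=1/2$ in Definition 3.1, we see that no subsequence is $I$-dominated. □

**Theorem 3.6.** *There is no $I$-free sequence if and only if $0$ is an interior point or a vertex of $\Omega$.*

*Proof.* If $0$ is an interior point, then $h\ge r\|\cdot\|$ for some $r>0$, and there are no critical sequences. Vertices are covered by Proposition 3.4.

Conversely, suppose that there is no $I$-free sequence and that $0\notin\operatorname{int}\Omega$. Separating points $y_n\notin\Omega$ with $y_n\to0$ from $\Omega$ gives a critical sequence with $t_n=\|y_n\|$. It has a dominated subsequence, whose limit is a unit vector of $I$. By Lemma 3.5, $L\subset\Omega$, and so $L=\operatorname{lin}\Omega$. It now suffices to show that $\operatorname{span}I$ is finite-dimensional, for then it equals $L^\perp$.

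Assume that it is not. Put $A=I\cap\mathbb B^*$ and $V=A-A$. The gauge of $V$ is a norm on $\operatorname{span}I$. By Riesz's theorem, $V$ is not totally bounded for this norm. Hence neither is $A$, nor the set of $\|\cdot\|$-unit vectors of $I$. So there are $\varepsilon>0$ and unit vectors $y_n^*\in I$ with $y_n^*-y_m^*\notin2\varepsilon V$ for $n\ne m$.

The critical sequence $(y_n^*,1/n)$ is not free, so we may assume that $\|y_n^*-y^*\|\to0$. After discarding at most one term, $y_n^*-y^*\notin\varepsilon V$ for all $n$. Consequently the weak* lower semicontinuous function $a^*\mapsto h(a^*+y^*-y_n^*)$ has no zero on the weak* compact set

$$A_n:=\{a^*\in\varepsilon A:\|a^*+y^*-y_n^*\|\le\varepsilon\}.$$

Choose $t_n\in(0,1/n]$ so that this function exceeds $\varepsilon t_n$ on $A_n$.

The critical sequence $(y_n^*,t_n)$ is not free either. Thus there is $z^*\in I$ with $\|z^*-y^*\|<\varepsilon$ and $h(z^*-y_n^*)\le\varepsilon t_n$ infinitely often. Lower semicontinuity gives $h(z^*-y^*)=0$. Therefore $a^*=z^*-y^*$ belongs to $A_n$ for large $n$, which contradicts the choice of $t_n$. □

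At a finite-dimensional extreme point, the inequality for fixed multipliers in Proposition 3.3 can be improved to an equality.

**Proposition 3.7.** *Let $\dim Y<\infty$, and let $0$ be an extreme point of $\Omega$ that is not a vertex. Then there are $0<t_n\to0$ and closed convex sets $\Omega_n$ such that*

$$\operatorname{haus}(\Omega_n,\Omega)=O(t_n),\qquad d(0,\Omega_n)\ge t_n/3,$$

*and, for each $z^*\in\operatorname{dom}h$, $\inf_{\Omega_n}z^*=\inf_\Omega z^*$ for all large $n$.*

*Proof.* Here $\Omega$ contains no line and $\{0\}\ne L\subset\operatorname{span}\Omega$. Replacing $Y$ by $\operatorname{span}\Omega$ does not change $L$, so we may assume that $c+r\mathbb B\subset\Omega$ for some $c$ and some $r>0$.

For large $n$, the set $Q_n=\operatorname{co}\{y\in\Omega:1/n\le\|y\|\le1\}$ is nonempty and compact. Since $0$ is extreme, $0\notin(\Omega\cap\mathbb B)+Q_n$. Strict separation gives $g_n^*$ with $\min_{Q_n}g_n^*=1$ and $g_n^*\ge-1$ on $\Omega\cap\mathbb B$. Scaling the points of norm greater than one, we obtain

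$$g_n^*\ge-1\ \text{ on }\Omega,\qquad g_n^*\ge1\ \text{ on }\Omega^n:=\{y\in\Omega:\|y\|\ge1/n\}.$$

Take $(y_n^*,t_n,p_n)$ from the last assertion of Lemma 3.5. Pass to a subsequence of these triples so that $\|g_n^*\|\|p_n\|\le1/4$. Then $u_n^*:=y_n^*+2t_ng_n^*$ satisfies

$$\tfrac12\le\|u_n^*\|\le\tfrac32,\quad u_n^*\ge-3t_n\text{ on }\Omega,\quad u_n^*\ge t_n\text{ on }\Omega^n,\quad\langle u_n^*,p_n\rangle\ge t_n/2 .$$

Set

$$\Omega_n:=\overline{\operatorname{co}}\big(\{p_n\}\cup\{y\in\Omega:\langle u_n^*,y\rangle\ge t_n\}\big).$$

Then $d(0,\Omega_n)\ge t_n/3$, and all points of $\Omega_n$ are within $t_n$ of $\Omega$. For large $n$ we have $\langle u_n^*,c\rangle\ge r/2-3t_n\ge r/4$ and $\lambda:=16t_n/r\le1$. If $y\in\Omega\setminus\Omega_n$, then $\|y\|<1$ and $(1-\lambda)y+\lambda c\in\Omega_n$. This proves the Hausdorff estimate.

If $z^*\in I$, then $\inf_{\Omega_n}z^*=0$ because $p_n\in L$. If $0<h(z^*)<\infty$, then for large $n$ we have $z^*\ge-h(z^*)/2$ at $p_n$ and on $\Omega\setminus\Omega^n$. Both infima then equal $\inf_{\Omega^n}z^*$. □

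## 4. Optimality conditions

**Theorem 4.1.** *Let $\bar x$ be a regular local solution of $(P)$, and let $v\in H_F^M$. Then $v\in k(S,\bar x)$ if and only if (3.1) holds for every $M$-free sequence, and in that case $f_{\bar x}^+(v)\le0$.*

*In particular, $H_F=k(S,\bar x)$ and*

$$f^+_{\bar x}(v)\le0\quad\text{for all }v\in H_F\tag{4.1}$$

*in each of the following cases:*

*(a) $0$ is an interior point or a vertex of $F(\bar x)$;*

*(b) condition (u) holds, and $0$ is the sum of a convex combination of vertices and a recession direction of $F(\bar x)$;*

*(c) condition (U) holds. In this case we also have $D_F=H_F$.*

Case (c) contains [1, Theorem 4.3]. Cases (a) and (b) assume no differentiability, and use Dini derivatives at $\bar x$ only.

*Proof.* By regularity and the Lipschitz property, $v\in k(S,\bar x)$ is equivalent to $d_F(\bar x+tv)=o(t)$. The first assertion is thus Proposition 3.2, and (2.2) shows that $k(S,\bar x)\subset H_F$. If $v\in k(S,\bar x)$, there are $v_t\to v$ with $\bar x+tv_t\in S$. Then $f(\bar x+tv_t)\le f(\bar x)$ for small $t$, and so $f^+_{\bar x}(v)\le0$.

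Cases (a) and (b) follow from Theorem 3.6 and Proposition 3.4.

For (c) we use the approximate mean value theorem [8, Theorem 3.49], in the following form. If $g$ is Lipschitz near a segment $[a,b]$ of a reflexive space, with $a\ne b$, and if $\varepsilon>0$, then some Fréchet subgradient $x^*$ of $g$ at a point within $\varepsilon$ of the segment satisfies $\langle x^*,b-a\rangle\ge g(b)-g(a)-\varepsilon$.

Let $0\ne v\in D_F$ and let $(y_n^*,t_n)$ be critical. Fréchet subgradients are epi-gradients, and $C_F(y_n^*,\bar x)\le0$. For large $n$ we therefore obtain $x_n\to\bar x$ and $x_n^*\in\partial_eC_F(y_n^*,\cdot)(x_n)$ with

$$\|x_n^*\|\le\alpha,\qquad t_n^{-1}C_F(y_n^*,\bar x+t_nv)\le\langle x_n^*,v\rangle+1/n .$$

A subsequence of $(x_n^*,y_n^*)$ converges weakly to some $(x^*,y^*)$ with $y^*\in I$. By (U) and the definition of $D_F$, $\langle x^*,v\rangle\le0$. Thus (3.1) holds for all critical sequences. Those with constant multiplier show that $v\in H_F$, and the first assertion applies with $M=I$. □

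We turn to the converse. Given a closed convex set $\Omega\ni0$ in $Y$, let $\mathcal P(\Omega)$ be the class of all problems $(P)$ as in Section 2, on any normed space $X$, for which $F(\bar x)=\Omega$ and $\bar x$ is a regular local solution. Let $\mathcal P_u(\Omega)$ be the subclass satisfying (u).

**Theorem 4.2.**

*(i) Condition (4.1) holds throughout $\mathcal P(\Omega)$ if and only if $0$ is an interior point or a vertex of $\Omega$. If $\dim Y<\infty$, this remains true when the class is restricted to problems whose functions $C_F(y^*,\cdot)$, $y^*\in\operatorname{dom}h$, are all epi-differentiable at $\bar x$.*

*(ii) Condition (4.1) holds throughout $\mathcal P_u(\Omega)$ if and only if $\Omega$ has no $(\operatorname{dom}h)$-free sequence.*

*(iii) Suppose that $\dim Y<\infty$ and $\Omega$ contains no line. Then (4.1) holds throughout $\mathcal P_u(\Omega-p)$ for every $p\in\Omega$ if and only if every extreme point of $\Omega$ is a vertex. At any other extreme point it fails for a problem in which each finite function $C_F(y^*,\cdot)$ is affine on a neighborhood of $\bar x$ depending on $y^*$, with gradient linear in $y^*$.*

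The proof needs a lemma that turns the sets of Section 3 into optimization problems.

**Lemma 4.3.** *Let $0<t_{n+1}\le t_n/4$. Let $G_0,G_1,\ldots:\mathbb R\rightrightarrows Y$ have nonempty closed convex values and a common Lipschitz constant. Suppose that $G_0(0)=\Omega$ and that, for $n\ge1$ and some $\delta>0$,*

$$\operatorname{haus}(G_n(0),\Omega)=O(t_n),\qquad d(0,G_n(t_n))\ge\delta t_n .$$

*On $J_n=[t_n/2,3t_n/2]$ put $\theta(t)=1-2|t-t_n|/t_n$ and*

$$G(t)=\operatorname{cl}\big[(1-\theta(t))G_0(t)+\theta(t)G_n(t)\big].$$

*Elsewhere put $G=G_0$. Then the problem given by*

$$X=\mathbb R\times Y,\qquad F(t,y)=G(t)-y,\qquad f=d_F,\qquad\bar x=0$$

*belongs to $\mathcal P(\Omega)$, and $f^+_{\bar x}(1,0)\ge\delta$.*

*Proof.* The intervals $J_n$ are disjoint. For $y^*\in\operatorname{dom}h$, on $J_n$ we have

$$C_G(y^*,\cdot)-C_{G_0}(y^*,\cdot)=\theta\,\big(C_{G_n}(y^*,\cdot)-C_{G_0}(y^*,\cdot)\big).$$

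The last factor is $O(t_n)\|y^*\|$ and $O(\|y^*\|)$-Lipschitz, while $|\theta'|=2/t_n$. So the difference is $O(\|y^*\|)$-Lipschitz on $J_n$, uniformly in $n$. It vanishes at the endpoints and outside these intervals. Hence $G$, $F$ and $f$ are Lipschitz.

With the sum norm on $X$, $d_F(t,y)=d(y,G(t))\ge d((t,y),S)$, so $0$ is regular. It is a solution because $f$ vanishes on $S$. Finally, $f(t_n,0)\ge\delta t_n$. □

*Proof of Theorem 4.2.* Sufficiency in (i) and (ii) follows from Theorem 4.1. In (iii) it follows from case (b) of that theorem, since every point of a finite-dimensional closed convex set without lines is a convex combination of extreme points plus a recession direction [11, Theorem 18.5]. In proving necessity, we pass to subsequences with $t_{n+1}\le t_n/4$.

Suppose that there is an $M$-free sequence. Apply Lemma 4.3 with $G_0\equiv\Omega$ and $G_n\equiv\Omega_n$, the sets of Proposition 3.3. For $z^*\in M$, the difference $C_G(z^*,t)-C_G(z^*,0)$ is nonpositive near $0$ and vanishes outside the intervals $J_n$. Therefore

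$$C_F^+(z^*;(s,w))=-\langle z^*,w\rangle\qquad\text{for all }z^*\in M.$$

Thus $(1,0)\in H_F$ and (4.1) fails. When $M=\operatorname{dom}h$, condition (u) holds. This proves (ii) and, by Theorem 3.6, the first assertion of (i).

For (iii), translate the extreme point to $0$ and use the sets of Proposition 3.7 instead. For each $z^*\in\operatorname{dom}h$ we then have $C_F(z^*,(t,y))=-h(z^*)-\langle z^*,y\rangle$ for small $|t|$, as required.

It remains to prove the second assertion of (i). Let $\dim Y<\infty$, and let $0$ be neither an interior point nor a vertex. Then Lemma 3.5 applies. Let $h(y_n^*)\le\kappa t_n$. Passing to a convergent subsequence, we find $a\in Y$ with $\langle y_n^*,a\rangle\ge\kappa+1$ for all $n$. Put $p_0=0$ and

$$G_n(t)=\overline{\operatorname{co}}\big((\Omega+ta)\cup\{p_n/2\}\big),\qquad n\ge0 .$$

For $n\geq 1$ we have $y_n^*\ge t_n/2$ on $G_n(t_n)$, so Lemma 4.3 applies. If $z^*\in I$, then $\langle z^*,p_n\rangle=0$. If $0<h(z^*)<\infty$, then (2.1) gives $\langle z^*,p_n/2\rangle\ge-h(z^*)/2-O(t_n)$. In both cases, for small $|t|$,

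$$C_F(z^*,(t,y))=\min\{-h(z^*)+t\langle z^*,a\rangle,\ 0\}-\langle z^*,y\rangle .$$

These functions are epi-differentiable at $0$, and $(1,0)\in H_F$. Hence (4.1) fails in the restricted class. □

The objectives used in this proof are Lipschitz, but need not be epi-differentiable. The first example below shows that, without (U), the original conclusion of [1] can fail even for a linear objective. The second shows that Theorem 4.1(a) applies in the absence of uniform differentiability.

**Example 4.4.** Let $\omega$ be the convex function equal to $(1-u)/2$ on $[-1,1]$, to $4(u-1)$ on $[1,2]$, and to $u^2$ elsewhere. Put $\omega_t(z)=|t|\,\omega(z/\sqrt{|t|})$, $\omega_0(z)=z^2$, and

$$F(t,s)=\operatorname{epi}\omega_t-(0,s).$$

Since $|\partial_t\omega_t|=|\omega(u)-u\omega'(u)/2|\le2$ almost everywhere, with $u=z/\sqrt{|t|}$, the mapping $F$ is Lipschitz. Here $S=\{s\ge|t|/2\}$. The origin is regular because $\omega_t(z)\ge|t|/2-z\sqrt{|t|}/2$.

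For each $y^*=(a,b)$ with $b>0$, we have $C_F(y^*,(t,s))=-a^2/(4b)-bs$ when $|t|$ is small. Thus $H_F=D_F=\{s\ge0\}$. The function $f(t,s)=t/2-s$ attains its maximum over $S$ at $0$, yet $f'_0(1,0)=1/2$.

**Example 4.5.** Let $F(t,y)=\operatorname{co}\{0,(-|t|,\sqrt{|t|})\}+\mathbb R_+^2-y$. For $y^*=(a,b)\ge0$,

$$C_F(y^*,(t,y))=\min\{0,\ b\sqrt{|t|}-a|t|\}-\langle y^*,y\rangle .$$

This is $a$-Lipschitz in $t$, and the origin is regular as in Lemma 4.3. The derivative at the origin in the direction $t=1$, $y=0$ is $-a$ if $b=0$, and $0$ if $b>0$. Hence (u) fails, and the difference quotients do not converge uniformly over unit multipliers. Condition (U) also fails, since the epi-gradient at the origin is empty for $y^*=(1,0)$ and equals $\{(0,-y^*)\}$ when $b>0$. Nevertheless, $0$ is a vertex of $F(0)$, so Theorem 4.1(a) applies.

For differentiable data and finite-dimensional $Y$, regularity can be dispensed with as well. The use of Brouwer's theorem below follows Halkin [5].

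**Theorem 4.6.** *Let $\dim Y<\infty$, let $\bar x$ be a local solution of $(P)$, and let $f$ be Hadamard differentiable at $\bar x$. Suppose that $F(\bar x)$ has no $M$-free sequence, and that $C_F(y^*,\cdot)$ has a Gâteaux derivative $\nabla C_F(y^*)$ at $\bar x$ for each $y^*\in M$. If $M\ne I$, assume also (u). Then there are $\lambda\ge0$ and $y^*\in I$, not both zero, such that*

$$\lambda\nabla f(\bar x)=\nabla C_F(y^*).$$

*Proof.* For $y_1^*,y_2^*\in I$, the function $C_F(y_1^*+y_2^*,\cdot)-C_F(y_1^*,\cdot)-C_F(y_2^*,\cdot)$ is nonnegative and vanishes at $\bar x$. So $\nabla C_F$ is additive on $I$. It is also positively homogeneous. Hence there is a bounded linear map $\Lambda:X\to Y$ with $\nabla C_F=\Lambda^*$ on $I$.

Put $T=\mathbb R_+\Omega$. If $w\in\Lambda v+T$, then $\langle y^*,\Lambda v-w\rangle\le0$ for all $y^*\in I$. Proposition 3.2, applied to $(x,y)\mapsto F(x)-y$ in the direction $(v,w)$, gives

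$$d\big(w,\ t^{-1}F(\bar x+tv)\big)\to0\qquad(t\downarrow0).\tag{4.2}$$

Consider the convex cone

$$Q=\{(a,w)\in\mathbb R\times Y:\ a\le\langle\nabla f(\bar x),v\rangle\text{ and }w\in\Lambda v+T\text{ for some }v\in X\}.$$

If $Q\neq\mathbb R\times Y$, some nonzero pair $(\lambda,y^*)$ satisfies $\lambda a\le\langle y^*,w\rangle$ on $Q$. This gives $\lambda\ge0$, $y^*\in I$ and $\lambda\nabla f(\bar x)=\Lambda^*y^*$.

Suppose instead that $Q=\mathbb R\times Y$. Let $\Delta\subset Y$ be a simplex with $0$ in its interior. Choosing values at its vertices, we obtain an affine map $\xi:\Delta\to X$ with

$$w\in\Lambda\xi(w)+T,\qquad\langle\nabla f(\bar x),\xi(w)\rangle\ge1\qquad(w\in\Delta).$$

Let $\pi_t(w)$ be the projection of $w$ onto $t^{-1}F(\bar x+t\xi(w))$ for a Euclidean norm. For small $t$, the map $\pi_t$ is continuous. The distances in (4.2), with $v=\xi(w)$, are equi-Lipschitz in $w$, so $w-\pi_t(w)\to0$ uniformly on $\Delta$.

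For small $t$, the map $w\mapsto w-\pi_t(w)$ therefore sends $\Delta$ into itself and has a fixed point $w_t$. Then $\pi_t(w_t)=0$, so $\bar x+t\xi(w_t)\in S$. Since $\xi(\Delta)$ is compact, $f(\bar x+t\xi(w_t))\ge f(\bar x)+t-o(t)$. This contradicts local optimality. □

In Example 4.4 no such multipliers exist, so the assumption on $F(\bar x)$ cannot simply be omitted.

We close with the mathematical programming problem

$$(P^*)\qquad\text{maximize }f(x)\quad\text{subject to }G(x)\cap(-K)\ne\emptyset,$$

where $K\subset\mathbb R^m$ is a closed convex cone and $G$ is Lipschitz with nonempty compact convex values. This is $(P)$ with $F=G+K$. Single-valued $G$ gives nonlinear, second-order cone and semidefinite programs.

**Corollary 4.7.** *Let $\bar x$ be a local solution of $(P^*)$. Suppose that $G(\bar x)$ is a polytope and that (u) holds. If $\bar x$ is regular, then (4.1) holds. Without regularity, the multiplier rule of Theorem 4.6 holds whenever $f$ is Hadamard differentiable and all finite functions $C_F(y^*,\cdot)$ are Gâteaux differentiable at $\bar x$.*

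The values $G(x)$ for $x\ne\bar x$ need not be polytopes.

*Proof.* Write $\Omega=\operatorname{co}P+K$ with $P$ finite and minimal. Let $K^+$ be the positive dual cone of $K$. It spans $(K\cap-K)^\perp=(\operatorname{lin}\Omega)^\perp$.

Fix $p\in P$. By minimality, $p$ lies outside the closed convex set $\operatorname{co}(P\setminus\{p\})+K$. By separation, the set

$$\{y^*\in K^+:\langle y^*,q-p\rangle>0\ \ \forall q\in P\setminus\{p\}\}$$

is nonempty. It is relatively open in $K^+$ and contained in $I_p$, so $p$ is a vertex. The assertions now follow from Proposition 3.4 and Theorems 4.1(b) and 4.6. □
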